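# Rate-optimal observation times for estimating the ruin probability in a Lévy risk model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spectrally negative Lévy surplus process is observed at $n$ known times, with gaps $\Delta_1,\dots,\Delta_n$. We assume only that its mean profit rate lies in a compact subset of $(0,\infty)$ and that a moment of order $p>2$ is bounded. For every deterministic schedule with bounded gaps, the minimax error in estimating the ruin probability at a fixed positive initial surplus is shown to be of exact order

$$\sup_{\lambda\ge1}\ \lambda^{-1}\Big(1+\sum_{k=1}^n\Delta_ke^{-\lambda\Delta_k}\Big)^{-1/2}.$$

High-frequency data are therefore unnecessary, and equal spacing is never rate-optimal. Unit spacing gives the rate $1/\log n$, and the best equal spacing gives $(n\log n)^{-1/3}$. In contrast, $n^{-1/2}$ is attained by Poisson times, by the times $k^2/n$, and by the union of two grids with periods $1$ and $\sqrt2$. No rule for choosing $n$ times, even a sequential one, has a better rate.

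*Keywords:* Ruin probability, Irregular sampling, Poisson observation, Minimax risk, Fourier inversion.

## 1. Introduction

Consider an insurer whose surplus at time $t$ is

$$U_t=u-L_t,$$

where $u>0$ and the net loss $L$ is a Lévy process with $L_0=0$, finite variance and no negative jumps. Then $\mathbb Ee^{i\omega L_t}=e^{-t\Psi(\omega)}$, with

$$\Psi(\omega)=i\eta\omega+\frac{\sigma^2\omega^2}{2}+\int_{(0,\infty)}(1+i\omega x-e^{i\omega x})\,\nu(dx),\tag{1.1}$$

where $\eta=-\mathbb EL_1$ is the mean profit rate. Write $\mu_j=\int x^j\nu(dx)$. The pure-jump model of Zhang and Yang (2013) is the case $L_t=X_t-ct$, with $X$ a driftless subordinator and $\eta=c-\mu_1$. We want to estimate the ruin probability

$$\psi(u)=\mathbb P\Big(\inf_{t\ge0}U_t<0\Big).$$

Fix $K\ge2$ and $p\in(2,4]$, and let $\mathcal M$ be the class of models satisfying the following two conditions.

**Assumption S.** $1/K\le\eta\le K$.

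**Assumption H.** $\sigma^2+\mu_2+\mu_p\le K$.

The Lévy measure need not have a density, and the paths may have unbounded variation. Let $\mathcal M_0\subset\mathcal M$ consist of the classical models $L_t=X_t-t$ with $X$ compound Poisson. The surplus is observed at known times $0=t_0<t_1<\dots<t_n$, and we put

$$\Delta_k=t_k-t_{k-1},\qquad Z_k=L_{t_k}-L_{t_{k-1}}.$$

Zhang and Yang (2013) take all gaps equal to $\Delta$ and invert the Pollaczek–Khinchine formula in the Fourier domain. Their estimator linearizes a logarithm, which is accurate when $\Delta|\omega|$ is small, and so they let $\Delta\to0$. For compound Poisson and gamma claims they obtain the error bound $C\sqrt u\,(n\Delta)^{-1/4+\epsilon}$. The condition on $\Delta|\omega|$ ties each frequency to a gap length, but it does not require all frequencies to use the same gaps. This suggests our question: *if the surplus can be observed $n$ times, when should it be observed, and what accuracy does a given schedule allow?*

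The answer is expressed through

$$I(\lambda)=\sum_{k=1}^n\Delta_ke^{-\lambda\Delta_k},\qquad R=\sup_{\lambda\ge1}\frac{1}{\lambda\sqrt{1+I(\lambda)}}.\tag{1.2}$$

Theorem 1 gives, for every schedule, an estimator with error $O(R)$ uniformly over $\mathcal M$ and over $u$ bounded away from zero. Theorem 2 shows that, for fixed $u$ and bounded gaps, this order cannot be improved even on $\mathcal M_0$. It also gives a lower bound for unbounded, random and sequentially chosen gaps. The resulting minimax rates at fixed $u>0$ are the same on both classes.

| Observation times | Minimax rate |
|---|---|
| $1,2,\dots,n$ | $1/\log n$ |
| equally spaced, with the best spacing | $(n\log n)^{-1/3}$ |
| a Poisson process of rate one | $n^{-1/2}$ |
| every second point of that process | $n^{-1/3}$ |
| $k^2/n$, $1\le k\le n$ | $n^{-1/2}$ |
| the multiples of $1$ and of $\sqrt2$ | $n^{-1/2}$ |
| the best sequential rule | $n^{-1/2}$ |

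The work on this problem that we know of uses equal spacing. Zhang and Yang (2014) treat a fixed sampling interval. For compound Poisson input and a fixed interval, den Boer and Mandjes (2017) estimate the dual workload distribution with error $O(n^{-1/2}\log n)$. Their result concerns a fixed model satisfying regularity conditions, and the first row of the table shows that it cannot be uniform over $\mathcal M_0$. Irie and Shimizu (2024), extending Shimizu and Zhang (2019), prove asymptotic normality at rate $(n\Delta)^{-1/2}$ for a Laguerre approximation of fixed order. They assume that $n\Delta^2\to0$ and that all claims above a vanishing threshold are also observed. Our $n^{-1/2}$ bound uses only $n$ values of the surplus, with average gap of order one, and is uniform over $\mathcal M$.

The closest work on unequal gaps is that of Kappus (2015), who estimates the Lévy density and the density of an increment. Her variance bounds involve $\sum_k\Delta_k|\mathbb Ee^{i\omega Z_k}|^2$, which equals $I(2\operatorname{Re}\Psi(\omega))$. She proves minimax lower bounds for the Lévy density when the characteristic function decays polynomially. Our estimator of $\Psi'$ is a version of hers (see Remark 1). Logarithmic rates for low-frequency Lévy data appear in Neumann and Reiß (2009), and Belomestny (2011) studies rates under a random time change. Poisson sampling has been used to remove aliasing (Shapiro and Silverman, 1960) and to estimate the input of a queue from its workload (Ravner et al., 2019). We know of no earlier determination of how the minimax risk for $\psi$ depends on the schedule.

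Section 2 constructs the estimator and Section 3 bounds its risk. Section 4 proves the lower bound, Section 5 compares schedules, and Section 6 concludes. Two deterministic lemmas are proved in Appendix A.

## 2. The estimator

In Sections 2 and 3, $C$ denotes a positive constant that depends only on $K$ and $p$ and may change between occurrences. Let $G(dx)=\sigma^2\delta_0(dx)+x^2\nu(dx)$, a measure of total mass $v=\sigma^2+\mu_2$. For $\omega\ge0$ put

$$a(\omega)=\operatorname{Re}\Psi(\omega),\qquad a^*(\omega)=\max_{[0,\omega]}a,\qquad b(\omega)=\eta+\int\min(\omega,1/x)\,G(dx).$$

**Lemma 1.** *For every model in $\mathcal M$ and every $\omega>0$,*

$$C^{-1}\omega b(\omega)\le|\Psi(\omega)|\le2\omega b(\omega),\qquad a^*(\omega)\le2\omega b(\omega),\qquad|\Psi'(\omega)|\le2b(\omega),\tag{2.1}$$

$$|\Psi'(\omega)-i\eta|^2\le2v\,a(\omega).\tag{2.2}$$

*Moreover,*

$$\int_1^\infty\frac{1+a^*(\omega)}{|\Psi(\omega)|^2}\,d\omega\le C.\tag{2.3}$$

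Inequality (2.3) is a uniform relative of the integral test for hitting points (Kesten, 1969). It allows us to add the errors over all frequencies without losing a logarithm.

Let $M=\sup_tL_t$, so that $\psi(u)=\mathbb P(M>u)$. The generalized Pollaczek–Khinchine formula (Dębicki and Mandjes, 2015, Chapter 3) states that

$$\phi(\omega):=\mathbb Ee^{i\omega M}=\frac{i\eta\omega}{\Psi(\omega)},\qquad\omega\ne0.$$

Since $\operatorname{Im}\Psi(\omega)\ge\eta\omega$ and $|\Psi(\omega)-i\eta\omega|\le v\omega^2/2$ for $\omega>0$, we have $|1-\phi(\omega)|\le C\omega$. At continuity points of $\psi$, the inversion formula of Gil-Pelaez (1951) gives the improper integral

$$\psi(u)=\frac12+\frac\eta\pi\int_0^\infty\operatorname{Re}\frac{e^{-i\omega u}}{\Psi(\omega)}\,d\omega.\tag{2.4}$$

Put $Q=\Psi'/\Psi^2$. By (2.1),

$$|Q(\omega)|\le\frac{C}{\omega^2b(\omega)}.\tag{2.5}$$

Integrating by parts on $[1,\infty)$ turns (2.4) into

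$$\psi(u)=\frac1\pi\int_u^\infty\frac{\sin y}{y}dy+\frac1\pi\operatorname{Re}\left[\int_0^1e^{-i\omega u}\frac{\phi(\omega)-1}{i\omega}d\omega+\eta\int_1^\infty\frac{e^{-iu}-e^{-i\omega u}}{iu}Q(\omega)\,d\omega\right].\tag{2.6}$$

The right side is continuous in $u>0$ and $\psi$ is monotone, so both formulas hold for all $u>0$.

It remains to estimate $\eta$, $\phi$ and $Q$. An increment over a gap $\Delta$ has characteristic function of modulus $e^{-\Delta a(\omega)}$, so short gaps are needed where $a$ is large. We build one estimator of $\Psi$ for each dyadic size of $a^*$, and let the data choose among them.

Set $N=1/(22R)$. If $N<1$, put $\hat\psi=0$. Otherwise let $\Lambda=\{1,2,4,\dots\}\cap[1,N]$, and call its elements *levels*. Write

$$S(t)=\sum_k\Delta_k\mathbf 1_{\{\Delta_k\le t\}}.$$

For $\lambda\in\Lambda$, let $\tau_\lambda$ be the smallest maximizer of $e^{-10\lambda t}S(t)$ over $t\ge1/\lambda$, and let $S_\lambda=S(\tau_\lambda)>0$. These quantities depend only on the schedule.

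Since $\mathbb Ee^{i\omega Z_k+\Delta_k\Psi(\omega)}=1$, we consider the equation

$$\sum_{k:\,\Delta_k\le\tau_\lambda}\big(e^{i\omega Z_k+\Delta_kz}-1\big)=0,\qquad z\in\mathbb C.\tag{2.7}$$

At $\omega=0$ it has the simple root $z=0$. Let $\hat\Psi_\lambda(\omega)$ be the continuous branch of simple roots starting there, continued to the right as far as possible. It is unique and smooth by the implicit function theorem.

Call $\lambda$ *active at* $\omega$ if $\omega\le N$, the branch is defined on $[0,\omega]$, and $\operatorname{Re}\hat\Psi_\lambda\le\lambda$ on $[0,\omega]$. Let $\hat\lambda(\omega)$ be the smallest active level. For $\omega\ge1$ define

$$\hat Q(\omega)=\frac{\hat\Psi_\lambda'(\omega)}{\hat\Psi_\lambda(\omega)^2}\quad\text{with }\lambda=\hat\lambda(\omega),$$

and put $\hat Q(\omega)=0$ if no level is active. With $\lambda=\hat\lambda(1)$, define

$$\hat\eta=-i\hat\Psi_\lambda'(0)=-\frac1{S_\lambda}\sum_{\Delta_k\le\tau_\lambda}Z_k,\qquad\hat\phi(\omega)=\Pi\left(\frac{i\hat\eta\omega}{\hat\Psi_\lambda(\omega)}\right),\quad0<\omega\le1.$$

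Here $\Pi$ is the projection onto the closed unit disc, and a fraction with zero denominator is read as zero.

The estimator $\hat\psi$ is obtained by inserting $\hat\eta,\hat\phi,\hat Q$ into (2.6) and truncating the result to $[0,1]$. If no level is active at $1$, or if $\hat Q$ is not integrable, we put $\hat\psi=0$. The construction uses neither $K$, nor $p$, nor the premium rate.

**Remark 1.** For equal gaps, (2.7) defines the distinguished logarithm of the empirical characteristic function, divided by $-\Delta$. This is the logarithm that Zhang and Yang (2013) linearize. In general, differentiating (2.7) gives

$$\hat\Psi_\lambda'=-\frac{\sum_kw_k\,iZ_ke^{i\omega Z_k}}{\sum_kw_k\Delta_ke^{i\omega Z_k}},\qquad w_k=e^{\Delta_k\hat\Psi_\lambda}\mathbf 1_{\{\Delta_k\le\tau_\lambda\}}.$$

This is the ratio estimator of Kappus (2015), with weights determined by the estimate itself.

## 3. Risk bounds

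In this section the schedule is deterministic, the model belongs to $\mathcal M$, and $\|\cdot\|_q$ is the norm of $L^q(\mathbb P)$. In the three lemmas below, $N\ge1$ and a level $\lambda$ is fixed. We write $\tau=\tau_\lambda$ and $S=S_\lambda$, and put

$$\theta=\lambda\tau\ge1,\qquad\varepsilon=\frac1{\tau N}\le\frac\lambda N\le1.$$

Sums over $k$ are restricted to $\Delta_k\le\tau$.

**Lemma 2.** *We have $e^{8\theta}/S\le C\varepsilon^2$.*

*Proof.* By the choice of $\tau$ and monotonicity, $S(t)\le Se^{-10\theta}e^{10\lambda t+10}$ for all $t\ge0$. Hence

$$I(11\lambda)=11\lambda\int_0^\infty e^{-11\lambda t}S(t)\,dt\le11e^{10}Se^{-10\theta}.$$

By (1.2), $1+I(11\lambda)\ge(11\lambda R)^{-2}=4N^2/\lambda^2$, so $I(11\lambda)\ge3N^2/\lambda^2$. Therefore

$$e^{8\theta}/S\le Ce^{-2\theta}\lambda^2/N^2=C\theta^2e^{-2\theta}\varepsilon^2\le C\varepsilon^2.\qquad\square$$

Define the compact interval $J_\lambda=\{\omega\in[0,N]:a^*(\omega)\le2\lambda\}$ and the processes

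$$\zeta_k(\omega)=e^{i\omega Z_k+\Delta_k\Psi(\omega)}-1,\qquad H_j(\omega)=\frac1S\sum_k(\Delta_k/\tau)^j\zeta_k(\omega),\quad j\ge0,$$

$$B_\lambda(\omega)=\sum_{j\ge0}\frac{|H_j(\omega)|}{j!},\qquad D_\lambda(\omega)=\sum_{j\ge0}\frac{|H_j'(\omega)|}{j!}.$$

**Lemma 3.** *For $\omega\in J_\lambda$,*

$$\|D_\lambda(\omega)\|_2\le C\varepsilon,\qquad\|B_\lambda(\omega)\|_2\le C\omega\varepsilon.\tag{3.1}$$

*If also $\omega\le1$, then*

$$\|H_0(\omega)-\omega H_0'(0)\|_2\le C\omega^{p/2}\varepsilon.\tag{3.2}$$

*Finally,*

$$\mathbb E\sup_{J_\lambda}(\tau B_\lambda)^3\le C\lambda/N^2.\tag{3.3}$$

*Proof.* Put $V_k=Z_k+\eta\Delta_k$, which has mean zero and variance $v\Delta_k$. Both $\zeta_k$ and

$$\zeta_k'=\big(iV_k+\Delta_k(\Psi'-i\eta)\big)(1+\zeta_k)$$

have mean zero, and $|1+\zeta_k|=e^{\Delta_ka}$. On $J_\lambda$ we have $\Delta_ka\le2\theta$. Thus

$$|\zeta_k|\le2e^{2\theta},\qquad\mathbb E|\zeta_k|^2=e^{2\Delta_ka}-1\le4\lambda\Delta_ke^{4\theta},$$

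and, by (2.2),

$$\mathbb E|\zeta_k'|^2=e^{2\Delta_ka}\big(v\Delta_k+\Delta_k^2|\Psi'-i\eta|^2\big)\le v\Delta_ke^{4\theta}(1+4\theta)\le v\Delta_ke^{8\theta}.$$

Independence and Lemma 2 give $\|H_j'\|_2\le C\varepsilon$, uniformly in $j$. Since $H_j(0)=0$, Minkowski's inequality gives (3.1).

From $\mathbb E\zeta_k'=0$ we get $\mathbb E[iV_k\zeta_k]=-\Delta_k(\Psi'-i\eta)$. Also $\zeta_k'(0)=iV_k$. Therefore

$$\begin{aligned}\mathbb E|\zeta_k(\omega)-\omega\zeta_k'(0)|^2&=e^{2\Delta_ka}-1-2\Delta_k\omega a'+\Delta_kv\omega^2\\&=\big(e^{2\Delta_ka}-1-2\Delta_ka\big)+\Delta_k\int|e^{i\omega x}-1-i\omega x|^2\nu(dx).\end{aligned}$$

The first term is at most $2\Delta_k^2a^2e^{4\theta}\le C\Delta_ke^{8\theta}\omega^4$, because $a\le v\omega^2/2$ and $\Delta_k\le\tau\le\theta$. The second is at most $4\Delta_k\mu_p\omega^p$, because $|e^{iy}-1-iy|\le2|y|^{p/2}$. Summing over $k$ and using Lemma 2 proves (3.2).

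The summands of $H_j$ are independent, centered and bounded by $2e^{2\theta}/S\le C\varepsilon$. Their variances have a sum $s^2\le C\lambda\varepsilon^2$. Expanding the fourth power gives

$$\mathbb E|H_j|^4\le C\varepsilon^2s^2+3s^4\le C\lambda^2\varepsilon^4.$$

Consequently

$$\mathbb E\sup_{J_\lambda}|H_j|^3\le3\int_{J_\lambda}\|H_j\|_4^2\,\|H_j'\|_2\,d\omega\le CN\lambda\varepsilon^3=\frac{C\lambda}{\tau^3N^2}.$$

Minkowski's inequality now gives (3.3). $\square$

**Lemma 4.** *Suppose that $\sup_{J_\lambda}\tau B_\lambda\le1/32$. Then $\hat\Psi_\lambda$ is defined on $J_\lambda$, and there the error $w_\lambda=\hat\Psi_\lambda-\Psi$ satisfies*

$$|w_\lambda|\le4B_\lambda,\qquad|w_\lambda'|\le2D_\lambda,\qquad|w_\lambda+H_0|\le17\tau B_\lambda^2,\qquad w_\lambda'(0)=-H_0'(0).$$

*Proof.* With $z=\Psi(\omega)+w$, equation (2.7) becomes $g(w)+H(\omega,w)=0$, where

$$g(w)=\frac1S\sum_k(e^{\Delta_kw}-1),\qquad H(\omega,w)=\sum_{j\ge0}H_j(\omega)\frac{(\tau w)^j}{j!}.$$

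For $|w|\le1/\tau$ we have

$$|g(w)-w|\le(e-2)\tau|w|^2\le\tfrac34\tau|w|^2,\qquad|H|\le B_\lambda,\qquad|\partial_\omega H|\le D_\lambda.$$

By Rouché's theorem, $g+H$ has exactly one root in the disc $|w|<1/\tau$, and this root is simple. It satisfies $|w|\le\frac34|w|+B_\lambda$, so $|w|\le4B_\lambda\le1/(8\tau)$. By uniqueness and the implicit function theorem, it is continuously differentiable in $\omega$. It vanishes at $\omega=0$, and hence equals $w_\lambda$.

For $|w|\le1/(8\tau)$ we have $|g'(w)-1|\le e^{1/8}-1$, and Cauchy's estimate gives $|\partial_wH|\le\frac87\tau B_\lambda\le\frac1{28}$. Therefore

$$w_\lambda'=-\frac{\partial_\omega H}{g'+\partial_wH}$$

is bounded by $2D_\lambda$. At $\omega=0$ it equals $-H_0'(0)$. Lastly,

$$|w_\lambda+H_0|\le|g(w_\lambda)-w_\lambda|+|H(\omega,w_\lambda)-H(\omega,0)|\le\big(12+\tfrac{32}7\big)\tau B_\lambda^2.\qquad\square$$

**Theorem 1.** *There is a constant $C=C(K,p)$ such that, for every deterministic schedule,*

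$$\sup_{\mathcal M}\ \mathbb E\Big[\sup_{u>0}\,(u\wedge1)\,|\hat\psi(u)-\psi(u)|\Big]\le CR.$$

*For a random schedule independent of $L$, the same holds with $\mathbb ER$ in place of $R$.*

*Proof.* The second statement follows from the first by conditioning. The loss is at most one, so we may assume $N\ge2K$. We must bound the risk by $C/N$.

*Step 1. A good event.* For $1\le\omega\le N$ let

$$\Lambda(\omega)=\{\lambda\in\Lambda:\ a^*(\omega)/2\le\lambda\le\max(1,4a^*(\omega))\}.$$

This deterministic set has at most four elements. Each of them satisfies $\omega\in J_\lambda$ and, by (2.1), $\lambda\le C_0|\Psi(\omega)|$ for a constant $C_0=C_0(K)$. Since $a^*(1)\le K/2$, the elements of $\Lambda(1)$ are at most $2K$.

Put $\kappa=\min(1/32,1/(8C_0))$. Let $\Omega$ be the event that

$$\sup_{J_\lambda}\tau_\lambda B_\lambda\le\kappa\ \text{ for all }\lambda\in\Lambda,\qquad D_\lambda(0)\le\eta/2\ \text{ for all }\lambda\in\Lambda(1).$$

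By (3.1), (3.3), Markov's inequality and $\sum_{\lambda\in\Lambda}\lambda\le2N$,

$$\mathbb P(\Omega^c)\le C/N.\tag{3.4}$$

On $\Omega$, Lemma 4 gives $|w_\lambda|\le4\kappa\lambda\le\lambda/8$ on $J_\lambda$, for every level.

*Step 2. The selected level.* Work on $\Omega$, and let $1\le\omega\le N$. If $a^*(\omega)\le\lambda/2$, then $\lambda$ is active at $\omega$. If $a^*(\omega)>2\lambda$, then $a=2\lambda$ at some point of $J_\lambda\cap[0,\omega]$. At that point $\operatorname{Re}\hat\Psi_\lambda>\lambda$, so $\lambda$ is not active at $\omega$. It follows that $\hat\lambda(\omega)\in\Lambda(\omega)$ whenever some level is active.

The largest level exceeds $N/2$. So if no level is active at a frequency $\omega\ge1$, then either $\omega>N$ or $a^*(\omega)>N/4$. In particular, some level is active at $1$. In either of the two cases, (2.1) and Assumption S give $\omega\ge\omega_0$, where $\omega_0$ solves $\omega_0b(\omega_0)=N/(8K)$. Since $b$ is nondecreasing, (2.5) gives

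$$\int_{\omega_0}^\infty|Q|\,d\omega\le\frac C{\omega_0b(\omega_0)}\le\frac CN.\tag{3.5}$$

*Step 3. High frequencies.* On $\Omega$, suppose that $\omega\ge1$ and $\hat\lambda(\omega)=\lambda$. The choice of $\kappa$ ensures $|w_\lambda(\omega)|\le|\Psi(\omega)|/2$. By (2.1), $|\Psi'/\Psi|\le C/\omega$. Hence Lemma 4 gives

$$|\hat Q-Q|\le\frac{4|w_\lambda'|}{|\Psi|^2}+\frac{10|\Psi'||w_\lambda|}{|\Psi|^3}\le\frac C{|\Psi|^2}\sum_{\lambda'\in\Lambda(\omega)}\Big(D_{\lambda'}+\frac{B_{\lambda'}}\omega\Big).$$

By (3.1), the last expression has expectation at most $C(1+a^*)/(N|\Psi|^2)$. Integrating, and using (2.3) and (3.5), we obtain

$$\mathbb E\Big[\mathbf 1_\Omega\int_1^\infty|\hat Q-Q|\,d\omega\Big]\le C/N.\tag{3.6}$$

*Step 4. Low frequencies.* On $\Omega$ take $\lambda=\hat\lambda(1)\in\Lambda(1)$. Then $|\hat\eta-\eta|=|w_\lambda'(0)|\le D_\lambda(0)\le\eta/2$. Summing (3.1) over $\Lambda(1)$ gives

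$$\mathbb E\big[\mathbf 1_\Omega|\hat\eta-\eta|\big]\le C/N.\tag{3.7}$$

For $0<\omega\le1$ put

$$W=i\hat\eta\omega-\phi\hat\Psi_\lambda=(1-\phi)\,\omega w_\lambda'(0)-\phi\,\big(w_\lambda(\omega)-\omega w_\lambda'(0)\big).$$

We claim that $|\hat\phi-\phi|\le4|W|/(\hat\eta\omega)$. If $|\hat\Psi_\lambda|\ge\hat\eta\omega/2$, this holds because $\Pi$ is $1$-Lipschitz and fixes $\phi$. Otherwise $|W|\ge\hat\eta\omega/2$, and it holds because $|\hat\phi-\phi|\le2$.

By Lemma 4 and the bound $|1-\phi|\le C\omega$,

$$|W|\le C\omega^2D_\lambda(0)+17\tau_\lambda B_\lambda(\omega)^2+|H_0(\omega)-\omega H_0'(0)|.$$

Sum the right side over $\lambda\in\Lambda(1)$. By (3.1) and (3.2), the sum has expectation at most $C\omega^{p/2}/N$. As $p>2$,

$$\mathbb E\Big[\mathbf 1_\Omega\int_0^1\frac{|\hat\phi-\phi|}\omega\,d\omega\Big]\le\frac CN\int_0^1\omega^{p/2-2}d\omega\le\frac CN.\tag{3.8}$$

*Step 5. Conclusion.* On $\Omega$, formula (2.6) gives, for all $u>0$,

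$$\pi(u\wedge1)|\hat\psi(u)-\psi(u)|\le\int_0^1\frac{|\hat\phi-\phi|}\omega\,d\omega+3K\int_1^\infty|\hat Q-Q|\,d\omega+2|\hat\eta-\eta|\int_1^\infty|Q|\,d\omega.$$

The theorem follows from (2.5), (3.4) and (3.6)–(3.8). $\square$

## 4. A matching lower bound

Fix $u>0$. From now on, constants may also depend on $u$. We perturb the Lévy measure near $u$ on a scale $h$, and hide the perturbation under frequent claims of size $h$.

The shape of the perturbation is given by the next lemma. In it, $|\cdot|_1$ is the $\ell^1$ norm and $\mathrm{Po}_s$ is the Poisson law with mean $s$.

**Lemma 5.** *For every integer $r\ge12$ there is a real sequence $q=(q_l)_{|l|\le r}$ such that $P(t)=\sum_lq_le^{ilt}$ is real and the following hold.*

*(a) $|q|_1\le3$ and $\sum_lq_l=\sum_llq_l=0$.*

*(b) $P(t)\ge(-\cos t)_+$ for all $t$.*

*(c) $|q*\mathrm{Po}_s|_1\le C(1+s)^{-4}(2^{-r}+e^{-s/40})$ for all $s>0$, with an absolute constant $C$.*

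Put $h=u/(2r)$ and $\xi=\sum_lq_l\delta_{u+lh}$. This signed measure is supported on $h\mathbb N\cap[u/2,3u/2]$. Consider the classical models $L_t=X_t-t$ with Lévy measures

$$\nu_\vartheta=\beta\big(h^{-1}\delta_h+2|\xi|+\vartheta\xi\big),\qquad0\le\vartheta\le1.\tag{4.1}$$

For $j\ge1$ their moments satisfy $\mu_j\le\beta(u^{j-1}+9(3u/2)^j)$. We can therefore fix $\beta=\beta(u,p)>0$, independently of $r$, so that $\mu_1\le1/8$ and $\mu_2+\mu_p\le1$. All these models then lie in $\mathcal M_0$. By Lemma 5(a), $\eta=1-\mu_1$ does not depend on $\vartheta$.

Let $\psi_\vartheta$ be the ruin probability in model (4.1), and let $\mathcal I_\vartheta(\Delta)$ be the Fisher information about $\vartheta$ in $X_\Delta$.

**Proposition 1.** *There are constants $C$ and $\gamma\in(0,1/12]$, depending only on $u$ and $p$, such that for all $r\ge12$, $\vartheta\in[0,1]$ and $\Delta>0$,*

$$\psi_0(u)-\psi_\vartheta(u)\ge\frac{\vartheta}{Cr},\qquad\mathcal I_\vartheta(\Delta)\le C(\Delta\wedge1)\,e^{-\gamma r(\Delta\wedge1)}.$$

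*Proof.* Write $\Psi_\vartheta(\omega)=i\omega(1-A_\vartheta(\omega))$, where

$$A_\vartheta(\omega)=\int\frac{e^{i\omega x}-1}{i\omega}\,\nu_\vartheta(dx),\qquad|A_\vartheta|\le\mu_1\le\frac18.$$

We have $\Psi_0-\Psi_\vartheta=\beta\vartheta e^{i\omega u}P(\omega h)$, so (2.4) gives

$$\psi_0(u)-\psi_\vartheta(u)=\frac{\eta\beta\vartheta}\pi\int_0^\infty\frac{P(\omega h)}{\omega^2}\operatorname{Re}\frac1{(1-A_0(\omega))(1-A_\vartheta(\omega))}\,d\omega.$$

The last fraction differs from $1$ by at most $(8/7)^2-1<1/2$. By Lemma 5(b), the integral is at least $\frac h2\int_0^\infty(-\cos t)_+t^{-2}dt$. This proves the first inequality.

Let $f$ be the probability mass function of $X_\Delta$ under $\nu_\vartheta$. It is positive on $\{0,h,2h,\dots\}$. Since $\xi$ has total mass zero, differentiating the compound Poisson series gives $\partial_\vartheta f=\beta\Delta\,\xi*f$. The recursion of Panjer (1981) and the inequality $\nu_\vartheta\ge\beta|\xi|$ give

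$$xf(x)=\Delta\sum_yy\,\nu_\vartheta(\{y\})f(x-y)\ge\frac{\beta\Delta u}2\,(|\xi|*f)(x).$$

Using this and then the Cauchy–Schwarz inequality, we find

$$\begin{aligned}\mathcal I_\vartheta(\Delta)=\beta^2\Delta^2\sum_x\frac{(\xi*f)(x)^2}{f(x)}&\le\frac{2\beta\Delta}u\sum_xx\,|(\xi*f)(x)|\\&\le\frac{2\beta\Delta}u\Big(\sum_xx^2(|\xi|*f)(x)\Big)^{1/2}|\xi*f|_1^{1/2}.\end{aligned}$$

The sum in parentheses is at most $3\,\mathbb E(3u/2+X_\Delta)^2\le C(1+\Delta)^2$.

The number of claims of size $h$ has law $\mathrm{Po}_s$ with $s=2\beta r\Delta/u$, and is independent of the other claims. Hence $|\xi*f|_1\le|q*\mathrm{Po}_s|_1$. Since $1+s\ge C^{-1}(1+\Delta)$, Lemma 5(c) yields

$$\mathcal I_\vartheta(\Delta)\le\frac{C\Delta}{1+\Delta}\big(2^{-r/2}+e^{-s/80}\big).$$

The second inequality follows with $\gamma=\min(1/12,\beta/(40u))$. $\square$

An *observation rule* chooses each gap $\Delta_k\in(0,\infty)$, $k\le n$, as a measurable function of the earlier observations and of an auxiliary random element. That element is independent of $L$, and its law does not depend on the model. Deterministic schedules and independent random schedules are special cases. For a rule, set

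$$I^\circ(\lambda)=\sup_{\mathcal M_0}\mathbb E\sum_{k=1}^n(\Delta_k\wedge1)e^{-\lambda(\Delta_k\wedge1)},\qquad R^\circ=\sup_{\lambda\ge1}\frac1{\lambda\sqrt{1+I^\circ(\lambda)}}.$$

**Theorem 2.** *For each $u>0$ there is a constant $C=C(u,p)$ such that, for every observation rule and every estimator $\tilde\psi$,*

$$\sup_{\mathcal M_0}\mathbb E|\tilde\psi-\psi(u)|\ge C^{-1}R^\circ.$$

*Always $R^\circ\ge(1+n)^{-1/2}$. For a deterministic schedule with gaps at most $\bar\Delta$, where $\bar\Delta\ge1$, we have $R^\circ\ge R/\bar\Delta$. In that case the minimax risk at $u$, over either $\mathcal M_0$ or $\mathcal M$, is of exact order $R$, with constants depending only on $K,p,u,\bar\Delta$.*

*Proof.* Given $\lambda\ge1$, use (4.1) with $r=\lceil\lambda/\gamma\rceil\ge12$. Conditionally on the auxiliary element, the sample space is countable and the likelihood is the product of the successive mass functions of the increments. Their scores are martingale differences. By Proposition 1, the information in the whole sample is therefore

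$$\mathbb E_\vartheta\sum_k\mathcal I_\vartheta(\Delta_k)\le C_1I^\circ(\lambda)$$

for some $C_1\ge1$ and all $\vartheta\in[0,1]$.

Integrate the derivative of the likelihood over $[0,\vartheta]$ and apply the Cauchy–Schwarz inequality. This bounds the total variation distance between the laws of the data by

$$\mathrm{TV}(\mathbb P_0,\mathbb P_\vartheta)\le\tfrac12\vartheta\sqrt{C_1I^\circ(\lambda)}.$$

Take $\vartheta=(C_1(1+I^\circ(\lambda)))^{-1/2}$, so that this distance is at most $1/2$. As in Le Cam's two-point method, integrate the triangle inequality against $\mathbb P_0\wedge\mathbb P_\vartheta$ to get

$$\mathbb E_0|\tilde\psi-\psi_0(u)|+\mathbb E_\vartheta|\tilde\psi-\psi_\vartheta(u)|\ge\frac{\psi_0(u)-\psi_\vartheta(u)}2\ge\frac1{C\lambda\sqrt{1+I^\circ(\lambda)}}.$$

Taking the supremum over $\lambda$ proves the first claim.

The second claim follows from $I^\circ(1)\le n$. For the third, $\Delta_k/\bar\Delta\le\Delta_k\wedge1\le\Delta_k$ implies $I^\circ(\bar\Delta\lambda)\le I(\lambda)$. Theorem 1 supplies the matching upper bound. $\square$

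## 5. Selection of the observation times

Let $\mathfrak R=\inf_{\tilde\psi}\sup\mathbb E|\tilde\psi-\psi(u)|$ be the minimax risk at a fixed $u>0$. Every statement below holds whether the supremum is over $\mathcal M$ or over $\mathcal M_0$. We write $\asymp$ for equality up to constant factors, and assume $n\ge2$.

**Corollary 1 (Equal spacing).** *If all gaps equal $\Delta\le1$ and $T=n\Delta\ge2$, then*

$$\mathfrak R\asymp T^{-1/2}+\Delta/\log T.$$

*For given $n$, the infimum of $\mathfrak R$ over all spacings $\Delta>0$ is of order $(n\log n)^{-1/3}$.*

*Proof.* Here $I(\lambda)=Te^{-\lambda\Delta}$. Put $\lambda_0=(\log T)/\Delta\ge\log2$. The choices $\lambda=1$ and $\lambda=\max(1,\lambda_0)$ in (1.2) give the lower bound.

For $\lambda\ge\lambda_0$, the expression in (1.2) is at most $1/\lambda_0$. For $1\le\lambda\le\lambda_0$, it is at most $T^{-1/2}e^{\lambda\Delta/2}/\lambda$. This function is log-convex, so it is largest at an endpoint. The upper bound follows.

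For the last statement, $\Delta=n^{-1/3}(\log n)^{2/3}$ attains the stated order. It also minimizes $(n\Delta)^{-1/2}+\Delta/\log n$ up to a constant, and $\log T\le\log n$ when $\Delta\le1$. If $T<2$, then $R^\circ\ge3^{-1/2}$. If $\Delta>1$, then $R^\circ$ is the same as for $\Delta=1$. $\square$

**Corollary 2 (Renewal times).** *Let the gaps be i.i.d. and independent of $L$, with a fixed law satisfying $\mathbb P(\Delta_1\le t)\asymp t^\alpha$ for $0<t\le1$, where $\alpha>0$. Then*

$$\mathfrak R\asymp\begin{cases}n^{-1/2},&\alpha\le1,\\ n^{-1/(1+\alpha)},&\alpha>1.\end{cases}$$

*Proof.* Constants here may depend on the law of the gaps. Put $\alpha'=\max(\alpha,1)$ and $\lambda_n=n^{1/(1+\alpha')}$.

Since $te^{-\lambda t}\le\lambda^{-1}e^{-\lambda t/2}$, we have $I^\circ(\lambda)\le Cn\lambda^{-1-\alpha}$. Theorem 2, with $\lambda=1$ and $\lambda=n^{1/(1+\alpha)}$, gives the lower bound.

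For a small fixed $\epsilon>0$ and all $\lambda\ge1$, the number of gaps in $(\epsilon/\lambda,1/\lambda]$ is binomial with mean at least $C^{-1}n\lambda^{-\alpha'}$. By Chebyshev's inequality, it falls below half its mean with probability at most $C\lambda^{\alpha'}/n$. Summed over dyadic $\lambda\le2\lambda_n$, these probabilities total at most $C/\lambda_n$.

Outside these events, monotonicity of $I$ gives $I(\lambda)\ge C^{-1}n\lambda^{-1-\alpha'}$ for all $1\le\lambda\le\lambda_n$, and hence $R\le C/\lambda_n$. Since $R\le1$ always, $\mathbb ER\le C/\lambda_n$. Theorem 1 completes the proof. $\square$

Poisson times have $\alpha=1$. They lie exactly at the threshold for the parametric rate, and attain it with no logarithmic loss. Keeping only every second Poisson time gives $\alpha=2$ and the rate $n^{-1/3}$.

Random times are not essential, as the next result shows.

**Corollary 3 (Deterministic schedules).** *We have $\mathfrak R\asymp n^{-1/2}$ in each of the following cases.*

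*(a) $t_k=k^2/n$ for $1\le k\le n$.*

*(b) The observation times are the points of $\mathbb N\cup\varrho\mathbb N$ in $[0,T]$, where $T\ge\varrho>1$ and, for some $c_0>0$,*

$$|\varrho-j/d|\ge c_0d^{-3}\quad\text{for all integers }j\text{ and }d\ge1.$$

*In (b) the constants may depend on $\varrho$. The condition holds for $\varrho=\sqrt2$ and for almost every $\varrho>1$.*

*Proof.* By Theorem 2, only the upper bounds are needed.

(a) Here $\Delta_k=(2k-1)/n$. For $1\le\lambda\le\sqrt n$, the gaps not exceeding $1/\lambda$ are the first $j$, where $j\ge n/(4\lambda)$. Their total length is $j^2/n$. Thus $I(\lambda)\ge n/(16e\lambda^2)$, and $R\le Cn^{-1/2}$.

(b) Put $\ell=\lfloor T/\varrho\rfloor$, so that $\ell\asymp n$. Dirichlet's theorem gives a reduced fraction $j/d$ with $d\le\ell$ and $|\varrho-j/d|\le1/(d\ell)$. The hypothesis forces $d\ge\sqrt{c_0\ell}$.

Modulo one, any $d$ consecutive multiples of $\varrho$ lie within $1/d$ of distinct points of a shifted grid of mesh $1/d$. For $1\le\lambda\le d/12$, at least $d/(2\lambda)-3\ge d/(4\lambda)$ of them therefore have fractional part in $[1/(2\lambda),1/\lambda]$. The first $\ell$ multiples contain at least $\ell/(2d)$ disjoint blocks of this kind.

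Since $\varrho>1$, the gap ending at $k\varrho$ is the fractional part of $k\varrho$. Hence $I(\lambda)\ge\ell/(16e\lambda^2)$ for $1\le\lambda\le d/12$, and

$$R\le C\ell^{-1/2}+12/d\le Cn^{-1/2}.$$

The Diophantine condition holds for $\sqrt2$ by Liouville's inequality, and for almost every $\varrho$ by the Borel–Cantelli lemma. $\square$

Thus two observers working with periods $1$ and $\sqrt2$ are each limited to a logarithmic minimax rate, while their pooled records give the parametric rate.

**Remark 2.** The weight $u\wedge1$ cannot be dropped from Theorem 1. Fix a deterministic schedule and take $0<\epsilon\le\min(1,\min_k\Delta_k)$. If $L$ belongs to $\mathcal M_0$, then so does $\epsilon L_{t/\epsilon}$, and its ruin probability at $\epsilon$ equals that of $L$ at $1$. Observing it amounts to observing $L$ with gaps $\Delta_k/\epsilon\ge1$. By Theorem 2 and the computation in Corollary 1, the minimax risk at initial surplus $\epsilon$ is at least $C^{-1}/\log n$.

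## 6. Conclusions

For spectrally negative Lévy risk models satisfying Assumptions S and H, and for schedules with bounded gaps, the single number $R$ determines the order of the minimax risk for $\psi(u)$ at fixed $u>0$. The parametric rate does not require all gaps to be short. It is enough that, at each scale $t$ between $n^{-1/2}$ and $1$, a proportion of order $t$ of the gaps have length of order $t$. Poisson times have this property.

These are worst-case statements. The claim intensity in the models (4.1) grows with $r$, and a fixed model may allow faster estimation. The numerical constants in the estimator were chosen to simplify the proof, and we have not studied its finite-sample performance. We also leave open the exact rate for general schedules with unbounded gaps, and the case of two-sided jumps.

## Appendix A. Proofs of Lemmas 1 and 5

*Proof of Lemma 1.* With integrands extended continuously to $x=0$,

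$$\Psi(\omega)=i\eta\omega+\int\frac{1+i\omega x-e^{i\omega x}}{x^2}G(dx),\qquad\Psi'(\omega)=i\eta+i\int\frac{1-e^{i\omega x}}xG(dx).$$

For $y>0$ we have

$$(1-\cos y)+(y-\sin y)\ge C^{-1}\min(y^2,y),$$

$$|1+iy-e^{iy}|\le2\min(y^2,y),\qquad|1-e^{iy}|\le2\min(y,1).$$

The first inequality gives $\operatorname{Re}\Psi+\operatorname{Im}\Psi\ge C^{-1}\omega b$. The others give the upper bounds on $|\Psi|$ and $|\Psi'|$. Since $\omega b(\omega)$ is increasing, the bound on $a^*$ follows, and (2.1) is proved.

Inequality (2.2) follows from the Cauchy–Schwarz inequality and $|1-e^{iy}|^2=2(1-\cos y)$.

For (2.3), note that

$$a^*(\omega)\le2\int\min(\omega^2,x^{-2})\,G(dx).$$

The function $b$ is nondecreasing and Lipschitz, with $b(0)=\eta$ and $b'(\omega)=G([0,1/\omega))$ almost everywhere. For $x>0$,

$$\int_{1/x}^\infty\frac{d\omega}{x^2\omega^2b(\omega)^2}\le\frac1{x\,b(1/x)^2}\le\int_0^{1/x}\frac{d\omega}{b(\omega)^2}.$$

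Fubini's theorem, with $1/0=\infty$, therefore gives

$$\int_0^\infty\frac{a^*(\omega)}{\omega^2b(\omega)^2}d\omega\le4\int\!\!\int_0^{1/x}\frac{d\omega}{b(\omega)^2}\,G(dx)=4\int_0^\infty\frac{b'(\omega)}{b(\omega)^2}d\omega\le\frac4\eta.$$

Together with $\int_1^\infty(\omega b)^{-2}d\omega\le\eta^{-2}$ and (2.1), this proves (2.3). $\square$

*Proof of Lemma 5.* Let $P$ be the Bernstein polynomial

$$P(t)=\sum_{j=0}^r\Big(\frac{2j}r-1\Big)_+\binom rjy^j(1-y)^{r-j},\qquad y=\sin^2(t/2).$$

It is a real, even trigonometric polynomial of degree at most $r$, so its coefficients $q_l$ are real. Jensen's inequality gives $P(t)\ge(2y-1)_+=(-\cos t)_+$, which is (b).

Use the usual formula for the derivative of a Bernstein polynomial, together with $|dy/dt|\le1/2$ and $y\le t^2/4$. This gives

$$P(t)\le\mathbb P\big(\mathrm{Bin}(r,y)>r/2\big)\le\min(1,2^ry^{r/2})\le\min(1,|t|^r),$$

$$|P'(t)|\le\mathbb P\big(\mathrm{Bin}(r-1,y)>r/2-1\big)\le\min(1,2|t|^{r-2}).$$

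In particular $P(0)=P'(0)=0$.

If a sequence $d$ has a continuously differentiable Fourier series $F$, the Cauchy–Schwarz inequality and Parseval's identity give

$$|d|_1\le\sup|F|+2\sup|F'|.\tag{A.1}$$

Taking $F=P$ proves (a).

The Fourier series of $q*\mathrm{Po}_s$ is $F(t)=P(t)\exp(s(e^{it}-1))$. For $|t|\le\pi$ we have $1-\cos t\ge t^2/5$, and so

$$|F(t)|+|F'(t)|\le(1+s)\big(P(t)+|P'(t)|\big)e^{-st^2/5}.$$

For $|t|\le1/2$, the assumption $r\ge12$ gives $P+|P'|\le C2^{-r}t^{10}$. The right side is then at most $C2^{-r}(1+s)^{-4}$. For $1/2\le|t|\le\pi$, it is at most

$$2(1+s)e^{-s/20}\le C(1+s)^{-4}e^{-s/40}.$$

Now (A.1) proves (c). $\square$
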